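\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A sharp threshold for the existence of an optimal sampling rate in exponential smoothing with tuned learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When exponential smoothing with a fixed learning rate is used to estimate the terminal value of a Lipschitz-continuous drift in Ornstein-Uhlenbeck noise, the mean square error is known to be smallest at a finite sample size. We ask whether this remains true once the learning rate is tuned to the sample size. The answer is governed by an explicit critical value $K_c>0$ of the Lipschitz constant $K$. If $K\leq K_c$, and in particular in the static case, no optimal sample size exists. If $K>K_c$, one exists, and smoothing finitely many observations is strictly better than smoothing the whole path. This dichotomy holds for every stationary noise with continuous, convex, non constant covariance. For Ornstein-Uhlenbeck noise with mean reversion $\theta$ we also locate the optimum: the optimal sample size diverges like $(K-K_c)^{-1}$ at the threshold, grows linearly for large $K$, and grows like $\theta^{4/3}$ for large $\theta$.
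\end{abstract}

Key words and phrases: exponential smoothing, optimal sampling rate, Ornstein-Uhlenbeck process, convex covariance.

AMS 2020 classification: 62M09, 62M10, 60G10.

\allowdisplaybreaks

\section{Introduction and statement of the main result}

An estimator can get worse when a correlated signal is sampled more often. The classical example is the arithmetic mean of equally spaced observations of an Ornstein-Uhlenbeck process, whose variance can be smaller than that of the average of the entire path. This is known as Smit's paradox, see \cite{Smit}, \cite{MorrisEbey} and \cite{Nather}; by \cite{Ryzov} it does not occur for all stationary processes. Finite optimal sampling rates also arise for realized variance under microstructure noise \cite{AMZ}, and \cite{MengXie} discusses in general how additional data can harm an estimator.

Bernardi, Lanconelli, Lauria and Per\c{c}in \cite{BLLP} found such an effect for exponential smoothing of a Lipschitz-continuous drift. The purpose of this paper is to decide when it survives the tuning of the smoother. We use their model, with a wider class of noises. One observes
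\begin{align}\label{model}
X_t=m^{\star}(t)+Y_t,\quad t\in[0,1],
\end{align}
where
\begin{itemize}
\item $m^{\star}$ is unknown and satisfies $|m^{\star}(t)-m^{\star}(s)|\leq K|t-s|$ for a given $K\geq 0$;
\item $\{Y_t\}_{t\geq0}$ is centered with $\mathtt{cov}(Y_t,Y_s)=\gamma(|t-s|)$, and $\gamma:[0,\infty)\to\mathbb{R}$ is continuous, convex, non increasing and not constant.
\end{itemize}
We write $w:=-\gamma'$ (right derivative). This function is non negative, non increasing, integrable, and positive near the origin. The noise of \cite{BLLP} is the stationary solution of $dY_t=-\theta Y_tdt+\sigma dW_t$, with $W$ a Brownian motion, for which
\begin{align}\label{OU}
\gamma(t)=\frac{\sigma^2}{2\theta}e^{-\theta t},\qquad w(t)=\frac{\sigma^2}{2}e^{-\theta t}.
\end{align}
Rough noises, such as $\gamma(t)=e^{-t^p}$, and long memory noises, such as $\gamma(t)=(1+t)^{-p}$, with $0<p<1$, are covered as well.

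The value $m^{\star}(1)$ is estimated by the last term $\hat m_N$ of the \emph{simple exponential smoothing} recursion \cite{Brown}
\begin{align}\label{SES}
\hat m_1:=X_{\frac1N},\qquad \hat m_t:=(1-\alpha)\hat m_{t-1}+\alpha X_{\frac tN},\quad t\in\{2,\dots,N\},
\end{align}
with \emph{learning rate} $\alpha\in[0,1]$. Its risk is
\begin{align*}
R_N(\alpha):=\sup_{m^{\star}}\mathbb{E}\big[|\hat m_N-m^{\star}(1)|^2\big],
\end{align*}
and the supremum is attained by linear drifts of slope $\pm K$. In \cite{BLLP} this risk is computed for \eqref{OU}, and it is shown that, for fixed $\alpha\in(0,1)$, the sequence $N\mapsto R_N(\alpha)$ has a global minimum.

With $\alpha$ fixed, however, the memory of \eqref{SES} covers a time span of order $1/(\alpha N)$. For large $N$ the estimator is close to the single observation $X_1$, so fast sampling is penalized merely because the smoothing has been switched off. A user who knows enough about the model to choose $N$ can also choose $\alpha$. We therefore study the \emph{tuned risk}
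\begin{align*}
r_N:=\min_{\alpha\in[0,1]}R_N(\alpha)
\end{align*}
and ask: \emph{does $N\mapsto r_N$ still attain its infimum?}

The choice of $\alpha$ for correlated data at a given sampling rate goes back to \cite{Cox} and \cite{Cohen}, and \cite{BLL} bounds the long run risk for Lipschitz drifts and general stationary noise. At the other extreme, if all the weights of a linear estimator are optimized, as in \cite{DPZ}, adding observations can never hurt. Neither line of work settles our question, because the families \eqref{SES} for different $N$ are not nested. We have not found the joint minimization over $(N,\alpha)$ in the literature.

The natural benchmark is the continuous time smoother
\begin{align}\label{cont}
\hat m_\infty:=e^{-x}X_0+\int_0^1xe^{-x(1-t)}X_t\,dt,\quad x>0,
\end{align}
which is the limit of \eqref{SES} when $\alpha N\to x$. We denote its risk by $R_\infty(x)$ and set $r_\infty:=\inf_{x>0}R_\infty(x)$. For $x>0$ define
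\begin{align}
A(x)&:=\frac{x^3}{2(1-e^{-x})(x+1-e^{-x})}\int_0^1w(s)\,s\,\big(e^{-xs}+e^{-x(2-s)}\big)ds,\label{A}\\
C(x)&:=\frac{x^2}{1-e^{-2x}}\int_0^1w(s)\,e^{-x(2-s)}ds.\label{C}
\end{align}
The following theorem, proved in Section \ref{proof main}, answers the question for all values of the parameters.

\begin{theorem}\label{main}
The equation $A(x)=C(x)$ has exactly one solution $x_c>0$, and the constant $K_c:=\sqrt{A(x_c)}>0$ satisfies
\begin{align}\label{Kc}
K_c^2=\max_{x>0}\min\{A(x),C(x)\}.
\end{align}
For every $K\geq0$ we have $r_N\to r_\infty$ as $N\to\infty$. Moreover:
\begin{itemize}
\item[(i)] if $K\leq K_c$, then $r_N>r_\infty$ for every $N\geq1$, so that no sample size is optimal;
\item[(ii)] if $K>K_c$, then there is $c>0$ such that $r_N\leq r_\infty-c/N$ for all large $N$, so that $N\mapsto r_N$ attains a global minimum, which is strictly smaller than $r_\infty$.
\end{itemize}
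\end{theorem}

\begin{remark}\quad
\begin{itemize}
\item The static case $K=0$ always falls under (i). There the optimal sampling rate of \cite{BLLP} is a consequence of holding $\alpha$ fixed. Above $K_c$ it persists after tuning.
\item The mechanism is a shift by half a sampling step. The scheme \eqref{SES} behaves like a continuous smoother whose window is shortened by $\frac1{2N}$, which increases the variance, and whose lags are all reduced by $\frac1{2N}$, which decreases the bias. A first order expansion then gives (ii). The main point is (i), which concerns all $N$ and all $\alpha$. For it we show that convexity of $\gamma$ turns this approximation into an inequality.
\item Some assumption on $\gamma$ is needed. For $\gamma(t)=\cos(2\pi t)$ and $K=0$ we have $R_2(\frac12)=0$, so $N=2$ is optimal in the static case.
\end{itemize}
\end{remark}

Section \ref{numerics} gives some numerical values. Section \ref{OU section} describes $K_c$ and the optimal pair $(N,\alpha)$ for Ornstein-Uhlenbeck noise. Section \ref{origin} shows that the threshold disappears if $X_0$ is observed too. All proofs are in Section \ref{proofs}.

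\section{Numerical illustration}\label{numerics}

In this section the noise is \eqref{OU}. Table \ref{table 1} lists approximate values of the threshold. The figures of \cite{BLLP} with a non constant drift use $K\in\{0.5,1.2,2\}$, with $(\theta,\sigma)$ equal to $(1,1)$ or $(2,0.5)$. All of them lie above the threshold.

\begin{table}[h!]
\centering
\begin{tabular}{cccccc}
\toprule
$\theta$ & $0^+$ & $1$ & $2$ & $5$ & $15$\\
\midrule
$x_c$ & $1.62$ & $1.60$ & $1.61$ & $1.69$ & $2.00$\\
$K_c/\sigma$ & $0.366$ & $0.273$ & $0.211$ & $0.121$ & $0.054$\\
\bottomrule
\end{tabular}
\caption{The solution of $A(x)=C(x)$ and the critical Lipschitz constant.}\label{table 1}
\end{table}

Table \ref{table 2} shows the tuned risk, evaluated from formula \eqref{risk} below. The first row stays above its limit, while the other two drop below it and come back. In these examples a few observations do better than the whole path, by a few percent. The tables play no role in the proofs.

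\begin{table}[h!]
\centering
\begin{tabular}{lcccccc}
\toprule
$N$ & $1$ & $2$ & $4$ & $8$ & $16$ & $\infty$\\
\midrule
$K=0$ & $0.500$ & $0.402$ & $0.368$ & $0.356$ & $0.352$ & $0.348$\\
$K=0.5$ & $0.500$ & $0.415$ & $0.397$ & $0.396$ & $0.398$ & $0.403$\\
$K=1.2$ & $0.500$ & $0.449$ & $0.447$ & $0.452$ & $0.458$ & $0.467$\\
\bottomrule
\end{tabular}
\caption{Approximate values of $r_N$ for $\theta=\sigma=1$, where $K_c\approx0.273$.}\label{table 2}
\end{table}

\section{The Ornstein-Uhlenbeck case}\label{OU section}

We continue to assume \eqref{OU}, and write $f\sim g$ when $f/g\to1$.

\subsection{The critical constant}

Although the variance $\frac{\sigma^2}{2\theta}$ is unbounded as $\theta\to0$, the threshold stays bounded.

\begin{proposition}\label{prop Kc}
The ratio $K_c/\sigma$ depends only on $\theta$ and is strictly decreasing. If $x_0=1.6161\ldots$ is the positive root of $\cosh x=1+x$, then
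\begin{align*}
\lim_{\theta\to0}\frac{K_c}{\sigma}=\sqrt{\frac{x_0}{2(1+e^{x_0})}}=0.3659\ldots,\qquad \frac{K_c}{\sigma}\sim\frac{\ln\theta}{4\theta}\quad\mbox{as }\theta\to\infty.
\end{align*}
\end{proposition}

The proof is in Section \ref{proof Kc}. In particular, if $K\geq0.366\,\sigma$, an optimal sample size exists for every $\theta$.

\subsection{The optimal sample size}

For $K>K_c$ let $(N^{\star},\alpha^{\star})$ be any minimizer of $(N,\alpha)\mapsto R_N(\alpha)$.

\begin{theorem}\label{rates}
In each of the following limits the remaining parameters are fixed and positive. There is a constant $c(\theta,\sigma)\in(0,\infty)$ such that
\begin{align}\label{near}
N^{\star}\sim\frac{c(\theta,\sigma)}{K-K_c}\quad\mbox{as }K\downarrow K_c.
\end{align}
As $K\to\infty$,
\begin{align}\label{large K}
N^{\star}\sim\frac{K\sqrt\theta}{\sigma},\qquad 1-\alpha^{\star}\sim\frac{\sigma\sqrt\theta}{2K}.
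\end{align}
As $\theta\to\infty$,
\begin{align}\label{large theta}
N^{\star}\sim\frac13\Big(\frac{\sigma}{2K}\Big)^{2/3}\theta^{4/3},\qquad \alpha^{\star}\sim3\Big(\frac{2K}{\sigma}\Big)^{4/3}\theta^{-2/3}.
\end{align}
\end{theorem}

The three formulas are proved in Sections \ref{proof near}--\ref{proof theta}. By \eqref{near} and \eqref{large K}, the optimal sample size is not monotonic in $K$: it diverges at both ends of $(K_c,\infty)$. One might expect that about one observation per correlation time $1/\theta$ is best. Formula \eqref{large theta} shows that, for fast mean reversion, the right number is of order $\theta^{1/3}$.

\section{Comparison with the grid containing the origin}\label{origin}

On the grid $\{\frac1N,\dots,1\}$ of \cite{BLLP}, increasing $N$ also moves the first observation away from the last one. This is the benefit that prevails below $K_c$. To see this, let $\tilde r_N$ be the tuned risk when $X_0$ is also observed and the recursion starts from $\hat m_0:=X_0$.

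\begin{proposition}\label{closed}
For every noise as in \eqref{model} and every $K\geq0$ we have $\tilde r_N\to r_\infty$, and there is $c>0$ such that $\tilde r_N\leq r_\infty-c/N$ for all large $N$. Hence $N\mapsto\tilde r_N$ always attains a global minimum.
\end{proposition}

The proof is in Section \ref{proof closed}. On this grid the equivalent continuous window is longer than $[0,1]$ by half a step, so both the variance and the bias improve. For $K=0$ the proposition is the analogue of Smit's paradox for tuned exponential smoothing.

\section{Proofs}\label{proofs}

Throughout, $\beta:=1-\alpha$ and $h:=1/N$. We also set
\begin{align*}
\phi(x):=\int_0^1e^{-xs}ds=\frac{1-e^{-x}}{x},\qquad q:=e^{-x},
\end{align*}
and omit the argument of $\phi$ when it is $x$. Note that $\phi>q$ and $\phi'=-(\phi-q)/x$ for $x>0$.

\subsection{Proof of Theorem \ref{main}}\label{proof main}

\textbf{Step 1: the exact risk.} The formula of this step is obtained by recursion in \cite{BLLP}.\footnote{For \eqref{OU}, formula \eqref{risk} agrees with the bound reached at the end of the proof of \cite[Theorem 1.1]{BLLP}. In the statement of that theorem (arXiv version) the term $2K^2(\beta^{2N}-\beta^{N+1})/(N\alpha)^2$ is printed with a minus sign instead of a plus sign.} We derive it in the form we need. To cover Proposition \ref{closed} as well, we run the recursion on the $n\geq2$ observations at times $1-(n-1)h,\dots,1-h,1$, where $n=N$ or $n=N+1$.

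The estimator equals $\sum_j\mathbb{P}(J=j)X_{1-jh}$, where $J$ takes values in $\{0,\dots,n-1\}$ and $\mathbb{P}(J\geq j)=\beta^j$ on that range. Its bias is at most $Kh\mathbb{E}[J]$ in absolute value, with equality for linear drifts of slope $\pm K$. Its variance is $\mathbb{E}[\gamma(h|J-J'|)]$, where $J'$ is an independent copy of $J$. For $1\leq j\leq n-1$,
\begin{align*}
\mathbb{P}(|J-J'|\geq j)=2\sum_{k=0}^{n-1-j}\alpha\beta^k\beta^{k+j}=\frac{2(\beta^j-\beta^{2n-j})}{1+\beta}.
\end{align*}
With $I_j:=[(j-1)h,jh]$, the risk is therefore
\begin{align}\label{risk}
\gamma(0)-g+K^2b^2,\qquad g:=\sum_{j=1}^{n-1}\frac{2(\beta^j-\beta^{2n-j})}{1+\beta}\int_{I_j}w,\qquad b:=h\sum_{j=1}^{n-1}\beta^j.
\end{align}
The continuous counterparts of $g$ and $b$, for rate $\lambda$ and window length $L$, are
\begin{align*}
G(\lambda,L):=\int_0^Lw(t)H(t)dt,\qquad B(\lambda,L):=\int_0^Le^{-\lambda t}dt,
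\end{align*}
where $H(t):=e^{-\lambda t}-e^{-\lambda(2L-t)}$. Indeed, let $S$ be the minimum of $L$ and an exponential variable of rate $\lambda$, and let $S'$ be an independent copy. Then $\mathbb{E}[S]=B(\lambda,L)$ and $\mathbb{P}(|S-S'|>t)=H(t)$ on $[0,L]$. Hence
\begin{align*}
R_\infty(x)=\gamma(0)-G(x,1)+K^2B(x,1)^2.
\end{align*}
Both $G$ and $B$ extend continuously to the compact set $[0,\infty]\times[\frac12,\frac32]$, with $G=0$ at $\lambda\in\{0,\infty\}$ and $B=0$ at $\lambda=\infty$. Since $\liminf_{x\to\infty}xG(x,1)>0$ and $B(x,1)\leq1/x$, we have
\begin{align}\label{gain}
r_\infty<\gamma(0)=r_1,
\end{align}
and $r_\infty$ is attained at some $x\in(0,\infty)$.

\textbf{Step 2: the half step comparison.}

\begin{lemma}\label{half}
Let $\lambda\in(0,\infty)$, $\beta=e^{-\lambda h}$ and $L=(n-\frac12)h$. Then
\begin{align}\label{half ineq}
g\leq\frac{G(\lambda,L)}{\cosh(\lambda h/2)},\qquad b\geq B(\lambda,L)-\frac h2.
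\end{align}
Moreover, for fixed $\lambda$ and $N\to\infty$,
\begin{align}\label{half asym}
g=G(\lambda,L)+o(h),\qquad b=B(\lambda,L)-\frac h2+O(h^2).
\end{align}
\end{lemma}

\begin{proof}
Let $t_j:=(j-\frac12)h$ be the midpoint of $I_j$. We have $H(t_j)=\beta^{-1/2}(\beta^j-\beta^{2n-j})$ and $2\cosh(\lambda h/2)=\beta^{-1/2}(1+\beta)$, so that
\begin{align*}
g\cosh(\lambda h/2)=\sum_{j=1}^{n-1}H(t_j)\int_{I_j}w.
\end{align*}
The function $H(t)=2e^{-\lambda L}\sinh(\lambda(L-t))$ is non negative, decreasing and convex on $[0,L]$. Chebyshev's integral inequality for two non increasing functions, followed by Jensen's inequality, gives
\begin{align*}
\int_{I_j}wH\geq\frac1h\int_{I_j}H\int_{I_j}w\geq H(t_j)\int_{I_j}w.
\end{align*}
Summing over $j$ proves the first inequality in \eqref{half ineq}. Next,
\begin{align*}
b+\frac h2=\sum_{j=1}^{n-1}\frac h2(\beta^{j-1}+\beta^j)+\frac h2\beta^{n-1}.
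\end{align*}
The sum is the trapezoidal rule for the convex function $e^{-\lambda t}$ on $[0,L-\frac h2]$, and the last term is the left endpoint rule on $[L-\frac h2,L]$. Both overestimate the integral, by $O(h^2)$. This proves the two statements about $b$.

Finally, $H(t)-H(t_j)=H'(t_j)(t-t_j)+O(h^2)$ on $I_j$, uniformly in $j$, and $|H'|\leq2\lambda$. Also,
\begin{align*}
\Big|\int_{I_j}w(t)(t-t_j)dt\Big|&=\Big|\int_{I_j}(w(t)-w(jh))(t-t_j)dt\Big|\\
&\leq\frac h2\int_{I_j}(w(t)-w(t+h))dt.
\end{align*}
The last expression telescopes in $j$ to at most $\frac h2\int_0^hw=o(h)$. The interval $[L-\frac h2,L]$ contributes $O(h^2)$ to $G$, because $H(L)=0$. Since $\cosh(\lambda h/2)=1+O(h^2)$, we get $g=G+o(h)$.
\end{proof}

Now take $n=N$, so that $L=1-\frac h2$. On $\mathcal D:=[0,\infty]\times[\frac12,1]$ define the continuous function
\begin{align*}
F(\lambda,L):=\gamma(0)-G(\lambda,L)+K^2d^2,\qquad d:=\max\{B(\lambda,L)+L-1,0\}.
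\end{align*}
Then $F(x,1)=R_\infty(x)$, and \eqref{half ineq} gives
\begin{align}\label{lower}
R_N(1-e^{-\lambda h})\geq F\Big(\lambda,1-\frac h2\Big)\quad\mbox{for all }N\geq2,\ \lambda\in[0,\infty];
\end{align}
the cases $\lambda=0$ and $\lambda=\infty$ follow by continuity. The problem is thus reduced to locating the minimizers of $F$.

\textbf{Step 3: the functions $A$ and $C$.}

\begin{lemma}\label{crossing}
Let $w$ be any non negative, non increasing, integrable function on $(0,1]$ which is positive near the origin, and define $A,C$ by \eqref{A}--\eqref{C}. There is $x_c>0$ such that $A(x)-C(x)$ has the sign of $x-x_c$. Moreover, $A'>0$ on $(0,\infty)$ and $C'<0$ on $[x_c,\infty)$. Consequently $A(x_c)=\max_{x>0}\min\{A(x),C(x)\}$.
\end{lemma}

\begin{proof}
We have
\begin{align*}
\int_0^1s\big(e^{-xs}+e^{-x(2-s)}\big)ds=\phi^2,\qquad\int_0^1e^{-x(2-s)}ds=q\phi.
\end{align*}
Let $u(x)$ and $v(x)$ be the means of $w$ under the probability densities on $[0,1]$ proportional to these two integrands, that is, to $s\cosh(x(1-s))$ and to $e^{xs}$. They are positive and smooth, and
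\begin{align}\label{uv}
A=\frac{1-q}{2(1+\phi)}\,u,\qquad C=\frac{x}{1+e^x}\,v,\qquad\frac AC=\frac{\sinh x}{x(1+\phi)}\,\frac uv.
\end{align}
For $x'>x$ the ratio $\cosh(x'(1-s))/\cosh(x(1-s))$ decreases in $s$, while $e^{x's}/e^{xs}$ increases. As $w$ is non increasing, Chebyshev's inequality shows that $u$ is non decreasing and $v$ is non increasing. By \eqref{uv}, $A'>0$ and $A/C$ increases strictly to infinity.

The derivative of $x/(1+e^x)$ is negative for $x>x_1$, where $x_1\in(1,1.3)$ is defined by $(x_1-1)e^{x_1}=1$. Hence $C'<0$ on $(x_1,\infty)$, and it only remains to show that $A(x_1)<C(x_1)$.

From \eqref{A} and \eqref{C},
\begin{align*}
\frac{A(x)}{C(x)}=\frac{1+q}{2(1+\phi)}\,\frac{\int_0^1\psi(s)w(s)e^{xs}ds}{\int_0^1w(s)e^{xs}ds},\qquad\psi(s):=s\big(1+e^{2x(1-s)}\big).
\end{align*}
Let $x=x_1$. Then $1+q=x_1$, $1+\phi=2/x_1$ and $\psi'(\frac12)=1+(1-x_1)e^{x_1}=0$. Since $\psi''(s)=4x_1(x_1s-1)e^{2x_1(1-s)}$, the function $\psi$ is concave on $[0,1/x_1]$, which contains $\frac12$, and convex on $[1/x_1,1]$. Using $e^{1.3}<3.7$, we obtain
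\begin{align*}
\max_{[0,1]}\psi=\max\{\psi(\tfrac12),\psi(1)\}=\max\Big\{\frac{1+e^{x_1}}2,\,2\Big\}<2.35.
\end{align*}
Thus $A(x_1)/C(x_1)<1.3^2\cdot2.35/4<1$.
\end{proof}

This proves the first sentence of the theorem.

\textbf{Step 4: the gradient of $F$.} Let $A_L$ and $C_L$ be given by \eqref{A}--\eqref{C} with $w(Ls)$ in place of $w(s)$, and put $x=\lambda L$. Differentiating under the integral sign (there is no boundary term in $\partial_LG$, as $H(L)=0$) and substituting $t=Ls$, we find
\begin{align}
\partial_LG&=2x\int_0^1w(Ls)e^{-x(2-s)}ds=2\phi(1+q)C_L(x),\label{GL}\\
\partial_\lambda G&=-L^2\int_0^1w(Ls)\Big[s\big(e^{-xs}+e^{-x(2-s)}\big)-2e^{-x(2-s)}\Big]ds\nonumber\\
&=-\frac{2L^2\phi}{x}\big[(1+\phi)A_L(x)-(1+q)C_L(x)\big].\nonumber
\end{align}
Furthermore, $B=L\phi$, $\partial_LB=q$ and $\partial_\lambda B=-L^2(\phi-q)/x$. So $F$ is continuously differentiable for $0<\lambda<\infty$, with
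\begin{align}
\partial_LF&=2(1+q)\big(K^2d-\phi C_L(x)\big),\label{FL}\\
\partial_\lambda F&=\frac{2L^2}{x}\Big[(1+q)\big(K^2d-\phi C_L(x)\big)-(1+\phi)\big(K^2d-\phi A_L(x)\big)\Big].\label{Flambda}
\end{align}
At $L=1$ we have $d=\phi$. Hence \eqref{half asym} and \eqref{FL} give, for every fixed $x>0$ and $K\geq0$,
\begin{align}\label{expansion}
R_N(1-e^{-xh})=R_\infty(x)-\phi(1+q)\big(K^2-C(x)\big)h+o(h).
\end{align}
In particular $\limsup r_N\leq r_\infty$. On the other hand, \eqref{lower} and the continuity of $F$ on the compact set $\mathcal D$ give $\liminf r_N\geq r_\infty$. Thus $r_N\to r_\infty$.

\textbf{Step 5: proof of (i).} Suppose that $F$ attains its minimum over $\mathcal D$ at a point $(\lambda,L)$ with $L<1$. We show that this forces $K>K_c$.

Since $F\geq\gamma(0)$ for $\lambda\in\{0,\infty\}$, inequality \eqref{gain} gives $0<\lambda<\infty$. Also $L\neq\frac12$, because there $d=0$ and $\partial_LF<0$. So both \eqref{FL} and \eqref{Flambda} vanish, which means
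\begin{align*}
K^2d=\phi\,C_L(x)=\phi\,A_L(x).
\end{align*}
By Lemma \ref{crossing}, applied to $w(L\,\cdot)$, the common value of $A_L(x)$ and $C_L(x)$ is $\max\min\{A_L,C_L\}$. Since $w(Ls)\geq w(s)$, we have $A_L\geq A$ and $C_L\geq C$, so this value is at least $K_c^2$. Therefore $K^2d\geq\phi K_c^2>0$. As $d\leq L\phi<\phi$, we conclude that $K>K_c$.

Consequently, for $K\leq K_c$ every minimizer of $F$ has $L=1$, that is,
\begin{align}\label{strict}
F(\lambda,L)>r_\infty\quad\mbox{for all }(\lambda,L)\in\mathcal D\mbox{ with }L<1.
\end{align}
Together with \eqref{lower} this gives $r_N>r_\infty$ for $N\geq2$. The case $N=1$ is \eqref{gain}.

\textbf{Step 6: proof of (ii).} Let $K>K_c$ and let $x$ minimize $R_\infty$. By \eqref{Flambda} with $L=1$,
\begin{align*}
(1+q)\big(K^2-C(x)\big)=(1+\phi)\big(K^2-A(x)\big).
\end{align*}
By \eqref{Kc} at least one side is positive, hence both are. Now \eqref{expansion} yields $r_N\leq r_\infty-c/N$ for some $c>0$ and all large $N$. A convergent sequence with a term below its limit has a smallest term, and the proof is complete. \qed

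Note that in case (ii) the minimal risk is smaller than $\gamma(0)$, so $N^{\star}\geq2$ and $0<\alpha^{\star}<1$.

\subsection{Proof of Proposition \ref{prop Kc}}\label{proof Kc}

For $w(s)=\frac{\sigma^2}{2}e^{-\theta s}$ and fixed $x$, both $A(x)$ and $C(x)$ are proportional to $\sigma^2$ and strictly decreasing in $\theta$. By \eqref{Kc} the same holds for $K_c^2$.

Since $e^{-\theta}\leq e^{-\theta s}\leq1$ on $[0,1]$, formula \eqref{Kc} also shows that, as $\theta\to0$, $K_c^2$ converges to its value for the constant function $w=\sigma^2/2$. In that case $u=v=\sigma^2/2$ in \eqref{uv}, and $A=C$ reads $\sinh x=x+1-e^{-x}$, i.e.\ $\cosh x=1+x$. Evaluating $C$ at $x_0$ gives the first limit.

As $\theta\to\infty$ we have, uniformly for $x\in[\frac14\ln\theta,\ln\theta]$,
\begin{align*}
A(x)\sim\frac{\sigma^2x^2}{4\theta^2},\qquad C(x)\sim\frac{\sigma^2x^2e^{-2x}}{2\theta},\qquad\frac{A(x)}{C(x)}\sim\frac{e^{2x}}{2\theta}.
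\end{align*}
Hence $x_c=\frac12\ln(2\theta)+o(1)$ and $K_c\sim\sigma x_c/(2\theta)\sim\sigma\ln\theta/(4\theta)$. \qed

\subsection{Proof of formula \eqref{near}}\label{proof near}

For the noise \eqref{OU} and $n=N$, the quantity $g$ in \eqref{risk} is
\begin{align}\label{gOU}
g=\sigma^2a\,h\sum_{j=1}^{N-1}\rho^{j-1}(\beta^j-\beta^{2N-j}),\qquad\rho:=e^{-\theta h},\quad a:=\frac{\phi(\theta h)}{1+\beta}.
\end{align}
For real $\mu$,
\begin{align*}
h\sum_{j=1}^{N-1}e^{-\mu jh}=(1-h)e^{-\mu h}\frac{\phi(\mu(1-h))}{\phi(\mu h)}=:T(\mu,h),
\end{align*}
and $T$ is smooth on $\mathbb{R}^2$. If $\beta=e^{-xh}$, then
\begin{align*}
b=T(x,h),\qquad g=\sigma^2ae^{\theta h}\big[T(\theta+x,h)-e^{-2x}T(\theta-x,h)\big].
\end{align*}
Hence $R_N(1-e^{-xh})=\mathcal R(x,h,K)$ for a function $\mathcal R$ which is smooth on $\mathbb{R}^3$. By \eqref{expansion} and \eqref{Flambda}, for $x>0$ we have $\mathcal R(x,0,K)=R_\infty(x)$ and
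\begin{align*}
\partial_h\mathcal R(x,0,K)&=-\phi(1+q)\big(K^2-C(x)\big),\\
\partial_x\mathcal R(x,0,K)&=\frac{2\phi}{x}\Big[(\phi-q)\big(A(x)-K^2\big)+(1+q)\big(A(x)-C(x)\big)\Big].
\end{align*}
By Lemma \ref{crossing}, for $K=K_c$ the last expression has the sign of $x-x_c$. The same lemma gives $\partial_x^2\mathcal R>0$ at $(x_c,0,K_c)$, and clearly $\partial_K\partial_x\mathcal R<0$ there.

In view of \eqref{strict}, $(x_c,1)$ is the only minimizer of $F$ when $K=K_c$. If $1-e^{-xh}$ is an optimal learning rate for $N$ and $K$, then \eqref{lower} gives $F(x,1-\frac h2)\leq\mathcal R(x_c,h,K)$. By compactness, $x\to x_c$ as $(h,K)\to(0,K_c)$. The implicit function theorem provides a smooth, locally unique solution $x(h,K)$ of $\partial_x\mathcal R=0$ near $(x_c,0,K_c)$, and $\partial_Kx(0,K_c)>0$. So, for $N$ large and $K$ close to $K_c$,
\begin{align*}
r_N=r(1/N,K),\quad\mbox{where }r(h,K):=\mathcal R(x(h,K),h,K).
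\end{align*}
We have $\partial_hr(0,K)=-\phi(1+q)(K^2-C(x))$, evaluated at $x=x(0,K)$. Since $C(x_c)=K_c^2$ and $C'(x_c)<0$, it follows that
\begin{align*}
\partial_hr(0,K_c)=0,\qquad c_1:=-\partial_K\partial_hr(0,K_c)>0.
\end{align*}
Keeping the hyperbolic cosine in \eqref{half ineq} and using \eqref{strict}, we get for small $h=1/N$ and $x=x(h,K_c)$
\begin{align*}
r(h,K_c)-r(0,K_c)\geq\Big(1-\frac1{\cosh(xh/2)}\Big)G\Big(x,1-\frac h2\Big)\sim\frac{x_c^2\,G(x_c,1)}{8}h^2.
\end{align*}
Hence $c_2:=\partial_h^2r(0,K_c)>0$. For $K$ close to $K_c$ the function $r(\cdot,K)$ is thus strictly convex on a fixed neighborhood of $0$, and its minimizer there satisfies $h_K\sim c_1(K-K_c)/c_2$.

Finally, $r_N$ and $r_\infty$ are continuous in $K$, and $r_N>r_\infty$ at $K=K_c$ for each $N$. Therefore $N^{\star}\to\infty$ as $K\downarrow K_c$. Convexity then gives $|N^{\star}-1/h_K|\leq1$, which proves \eqref{near} with $c(\theta,\sigma)=c_2/c_1$. \qed

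\subsection{Proof of formula \eqref{large K}}\label{proof K}

Set
\begin{align*}
\varepsilon:=\frac{\sigma\sqrt\theta}{2K},\qquad\tau:=\frac{2K^2b}{\sigma^2}=\frac{\theta b}{2\varepsilon^2},\qquad\Gamma:=\frac{4K^2}{\sigma^4}(g-K^2b^2).
\end{align*}
Then $\varepsilon\to0$, and an optimal pair maximizes $\Gamma$. By \eqref{gOU} we have $g\leq\sigma^2ab$, and so
\begin{align}\label{Gamma}
\Gamma\leq2a\tau-\tau^2=a^2-(a-\tau)^2.
\end{align}
Consider first $\beta=\varepsilon$ and $N=\lceil\theta/(2\varepsilon)\rceil$. Here $\theta h=2\varepsilon+O(\varepsilon^2)$, $a=1-2\varepsilon+O(\varepsilon^2)$ and $\tau=1+O(\varepsilon)$. Since $1-\rho^{j-1}\leq(j-1)\theta h$, the sum $\sum_{j=1}^{N-1}(1-\rho^{j-1})\beta^j$ is $O(\varepsilon^3)$, and so is $\sum_{j=1}^{N-1}\beta^{2N-j}$. Hence $g=\sigma^2ab(1+O(\varepsilon^2))$ and $\Gamma=1-4\varepsilon+O(\varepsilon^2)$.

An optimal pair does at least as well. Since $a\leq1$, inequality \eqref{Gamma} shows that it satisfies $a\geq1-2\varepsilon+O(\varepsilon^2)$ and $\tau\to1$. The first relation forces $h$ and $\beta$ to be $O(\varepsilon)$. Then $b\sim h\beta$, and the two relations become
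\begin{align*}
\frac{\theta h}{2}+\beta\leq2\varepsilon+O(\varepsilon^2),\qquad\frac{\theta h}{2}\cdot\beta\sim\varepsilon^2.
\end{align*}
It follows that $(\frac{\theta h}2-\beta)^2=o(\varepsilon^2)$. Thus $\frac{\theta h}2\sim\beta\sim\varepsilon$, which is \eqref{large K}. \qed

\subsection{Proof of formula \eqref{large theta}}\label{proof theta}

By Proposition \ref{prop Kc}, $K>K_c$ for large $\theta$. For $0<\alpha<1$ put
\begin{align*}
z:=\theta h,\qquad y:=\frac{z\beta}{\alpha},\qquad y_0:=\Big(\frac{\sigma^2\theta}{4K^2}\Big)^{1/3},\qquad\chi:=\frac z2\coth\frac z2.
\end{align*}
Then $\alpha=z/(y+z)$, $\chi\geq\max\{1,z/2\}$ and $\theta b=y(1-\beta^{N-1})$. With $V:=1-g/\gamma(0)$, formula \eqref{risk} reads
\begin{align}\label{normalized}
\frac{R_N(\alpha)}{\gamma(0)}=V+\frac{y^2(1-\beta^{N-1})^2}{2y_0^3}.
\end{align}
The first observation has weight $\beta^{N-1}$ and all covariances are positive, so $V\geq\beta^{2N-2}$. Comparing the sum in \eqref{gOU} with $\sum_{j\geq1}\rho^{j-1}\beta^j$ term by term gives $0\leq V-V_0\leq2\beta^N$, where
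\begin{align*}
V_0:=1-\frac{2\beta(1-\rho)}{(1+\beta)(1-\beta\rho)}=\frac{\chi+\frac{z^2}{4y+2z}}{y+\frac z2+\chi}.
\end{align*}

Consider first any family of pairs with $y\sim y_0$ and $z\to0$, and put $\zeta:=zy_0$. Then
\begin{align*}
\beta^{N-1}\leq e^{-\alpha(N-1)}=\exp\Big(-\frac{\theta-z}{y+z}\Big)
\end{align*}
is smaller than any power of $1/y_0$. Moreover $\chi-1\sim z^2/12$ and
\begin{align*}
V_0-\frac1{1+y}=\frac{y(\chi-1)-\frac z2+\frac{(1+y)z^2}{4y+2z}}{(1+y)(y+\frac z2+\chi)}=\frac1{y_0^3}\Big[\frac{\zeta^2}{12}-\frac\zeta2+o(1+\zeta^2)\Big].
\end{align*}
Writing $f(y):=\frac1{1+y}+\frac{y^2}{2y_0^3}$, we obtain
\begin{align}\label{second order}
\frac{R_N(\alpha)}{\gamma(0)}=f(y)+\frac1{y_0^3}\Big[\frac{(\zeta-3)^2}{12}-\frac34+o(1+\zeta^2)\Big].
\end{align}
The minimizer $\bar y$ of $f$ on $(0,\infty)$ solves $y(1+y)^2=y_0^3$, so $\bar y\sim y_0$ and $f(\bar y)\sim\frac3{2y_0}$. The choice $y=\bar y$, $N=\lceil\theta y_0/3\rceil$ shows that
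\begin{align}\label{competitor}
\frac{R_{N^{\star}}(\alpha^{\star})}{\gamma(0)}\leq f(\bar y)-\frac{3+o(1)}{4y_0^3}.
\end{align}

Now take optimal pairs. By \eqref{competitor}, $V\to0$, hence $\beta^{N-1}\to0$. Since $V\geq V_0\geq\chi/(y+2\chi)$, also $\chi/y\to0$. Therefore \eqref{normalized} and \eqref{competitor} give
\begin{align*}
\chi\,\frac{y_0}{y}+\frac{y^2}{2y_0^2}\leq\frac32+o(1).
\end{align*}
The convex function $s\mapsto\frac1s+\frac{s^2}2$ on $(0,\infty)$ has minimum $\frac32$, attained only at $s=1$. As $\chi\geq1$, we get $y\sim y_0$ and $\chi\to1$, that is, $z\to0$. So \eqref{second order} applies to optimal pairs, and comparison with \eqref{competitor} forces $\zeta\to3$. Thus $N^{\star}=\theta/z\sim\theta y_0/3$ and $\alpha^{\star}=z/(y+z)\sim3/y_0^2$, which is \eqref{large theta}. \qed

\subsection{Proof of Proposition \ref{closed}}\label{proof closed}

We apply Lemma \ref{half} with $n=N+1$, so that $L=1+\frac h2$. By \eqref{half ineq}, the risk for $\beta=e^{-\lambda h}$ is at least
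\begin{align*}
\gamma(0)-G\Big(\lambda,1+\frac h2\Big)+K^2\max\Big\{B\Big(\lambda,1+\frac h2\Big)-\frac h2,\,0\Big\}^2.
\end{align*}
This converges to $F(\lambda,1)$ uniformly in $\lambda\in[0,\infty]$, so $\liminf\tilde r_N\geq r_\infty$. Now let $\lambda=x$ be a minimizer of $R_\infty$. By \eqref{half asym}, \eqref{GL} and $\partial_LB=q$,
\begin{align*}
\tilde r_N\leq r_\infty-\phi\big[(1+q)C(x)+(1-q)K^2\big]h+o(h).
\end{align*}
The bracket is positive for every $K\geq0$, and the proposition follows. \qed

\end{document}
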